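# Relational Causal Discovery with Latent Confounders Requires Super-Exponentially Many Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based algorithms learn causal structure from conditional independence tests. With $n$ attributes, $2^{O(n)}$ tests suffice for i.i.d. data, even with latent confounders. The RelFCI algorithm carries this approach to relational data with latent confounders. We show that this combination is much harder than either of its parts. On a fixed schema with two entity classes and hop threshold $h$, the optimal number of tests is $2^{\Theta(n^2h)}$, whereas $O(2^nn^2h)$ tests suffice without latent attributes. Up to the constant in the exponent, no algorithm does better than eliminating candidate models one at a time. The lower bound holds for randomized algorithms that are told the causal order and must decide only one dependency. On tree-like data, the optimal number is doubly exponential in $h$. On a many-to-many schema, a single latent attribute already forces $2^{\Omega(nh)}$ tests. The construction also gives the tight bound $2^{\Theta(n^2\tau)}$ for stationary time series with latent components and maximum lag $\tau$.

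## 1 Introduction

The main cost of constraint-based causal discovery is the number of conditional independence tests it performs. For i.i.d. data on $n$ variables this cost is at most exponential, because the $\binom n2 2^{n-2}$ statements about pairs of variables determine all *d*-separations. Relational data has no such evident ceiling, since one attribute gives a different relational variable for every path that reaches it.

Negro et al. [2025] introduced latent relational causal models (LRCMs) and the RelFCI algorithm for learning them. Given a hop threshold $h$, RelFCI searches for separating sets among the relational variables within $2h$ hops. Both algorithms on which it builds, FCI and RCD, have faster successors. It is therefore natural to ask how much of this search can be avoided.

In this work, we show that in the worst case the search has to be far longer. Let $N$ be the number of potential dependencies, so that there are at most $2^N$ models. We construct $2^{\Omega(N)}$ LRCMs and one reference model such that each test distinguishes at most one of these LRCMs from the reference model. The table lists the resulting numbers of tests. The three relational settings are defined in Section 3.

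| Setting | No latent attributes | With latent attributes |
|---|---|---|
| i.i.d. (known) | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Ring | $O(2^n n^2h)$ | $2^{\Theta(n^2h)}$ |
| Tree | $O(2^n n^2 2^{h/2})$ | $2^{\Theta(n^2 2^{h/2})}$ |
| Social | $O(2^n n^2h)$ | $2^{\Omega(nh)}$ with one latent attribute |

If the causal order is known, $N/2$ tests suffice without latent attributes, while the relational lower bounds remain unchanged.

## 2 Related Work

Two lines of research are relevant: the cost of constraint-based discovery, and discovery beyond i.i.d. data.

FCI [Spirtes et al., 2000] handles latent confounders by searching over conditioning sets. RFCI [Colombo et al., 2012] shortens the search and gives up completeness, and FCI+ [Claassen et al., 2013] uses polynomially many tests at bounded degree. The closest lower bounds are those of Zhang et al. [2024] and Franquesa Monés et al. [2026]. They show that $2^{\Omega(s)}$ tests are needed for DAGs whose essential graph has an undirected clique of size $s$. We borrow their plan of hiding one missing edge behind an unknown separating set. Such bounds cannot exceed $2^{O(n)}$ for i.i.d. data.

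Maier et al. [2014] define relational *d*-separation and abstract ground graphs, and Maier et al. [2013] introduce RCD. Lee and Honavar [2015] show that abstract ground graphs can miss valid independences. They also give the efficient RCD-Light algorithm [2016a] and characterize Markov equivalence under path semantics [2016b]. These works assume causal sufficiency. For time series with latent confounders, Gerhardus and Runge [2020] note that enlarging the window of tested lags can remove further edges. We know of no earlier lower bound that is super-exponential in the number of attributes, for either relational models or time series.

## 3 Background

We follow the definitions of Maier et al. [2014], specialized to the schemas we need.

### 3.1 Relational Data and Relational Causal Models

Our schemas have two entity classes, $A$ and $B$. All $n\ge2$ attributes, observed or latent, belong to $A$. A *skeleton* is a finite bipartite graph whose edges are the relationship instances. Its entities and relationship instances are called *items*. A *setting* is a schema together with a class of admissible skeletons.

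- **Social.** There is one MANY–MANY relationship class, as in the USER–REACTS–POST example of Negro et al. [2025]. All skeletons are admissible.
- **Ring.** There are $r=2$ ONE–ONE relationship classes. All skeletons are admissible, and their components are paths and cycles.
- **Tree.** There are $r=3$ ONE–ONE relationship classes. The acyclic skeletons are admissible. This idealizes sparse networks without short cycles.

In the last two settings we view the relationship classes as colors $1,\dots,r$. Edges that meet at an entity have different colors.

A *step* goes from $A$ to $B$ and back to $A$, so it uses two edges and four hops. We write $d(u,v)$ for the distance in steps between two $A$-items. A *word* is a relational path from $A$ to $A$, and $\varepsilon=[A]$ is the empty word. The set of words with at most $j$ steps is $\Omega_j$.

The *terminal set* $p|_b$ contains the items reached from $b$ along the relational path $p$. We use the standard bridge burning semantics, in which items already reached are not revisited. In the social setting there is one word with $j$ steps, and it reaches the $A$-items at distance exactly $j$. In the other settings a word is an even-length sequence of colors in which consecutive colors differ. Its terminal set is the endpoint of the corresponding walk if that walk exists and repeats no item, and is empty otherwise.

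Four facts follow directly.

- **(F1)** $v\in\omega|_u$ if and only if $u\in\omega^{-1}|_v$, where $\omega^{-1}$ is the reversed word.
- **(F2)** $d(u,v)\le j$ if and only if $v\in\omega|_u$ for some $\omega\in\Omega_j$.
- **(F3)** In an acyclic skeleton, distinct paths from one item have disjoint terminal sets. Any finitely many paths with a common perspective have nonempty terminal sets in a large enough tree.
- **(F4)** Attaching new trees to entities does not change which old items lie in a terminal set from an old item.

A *dependency* $\omega.X\to\varepsilon.Y$ puts an edge $v.X\to u.Y$ in the *ground graph* whenever $v\in\omega|_u$. An LRCM is a set of dependencies among the observed and latent attributes. We specify models by their ground edges, which (F1) and (F2) translate into dependencies.

Throughout, $h\ge4$ and $t=\lfloor h/4\rfloor$. The number of potential dependencies is
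$$N=n(n-1)\,|\Omega_t|,$$
where $|\Omega_t|$ equals $t+1$, $2t+1$ and $2\cdot4^t-1$ in the social, ring and tree settings respectively.

### 3.2 Separation with Latent Variables

Consider a DAG whose latent vertices have no parents. Let $\alpha\ne\beta$ be observed vertices outside an observed set $C$. Put $Q=\{\alpha,\beta\}\cup C$, and let $T$ be the set of observed ancestors of $Q$, including $Q$.

Two vertices of $T$ are *linked* if they have a common latent parent. A *district* is a connected component of $T$ under links. For a district $\Delta$, let $\overline\Delta$ consist of $\Delta$ and the observed parents of its members. The *augmented graph* on $T$ joins two vertices when both lie in some $\overline\Delta$.

**Lemma 1** (Lauritzen et al., 1990; Richardson, 2003). *The vertices $\alpha$ and $\beta$ are d-connected given $C$ if and only if the augmented graph contains a path between them that avoids $C$.*

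### 3.3 Assumptions for Relational Causal Discovery

We keep the structural assumptions of Negro et al. [2025] and assume perfect tests.

- **Hop threshold.** Every dependency has at most $h$ hops.
- **Acyclicity.** The attributes have a *causal order* in which every dependency points from an earlier attribute to a later one.
- **Latent variables.** The parents and children of latent variables are observed. In our constructions, latent variables have no parents.
- **Oracle.** Tests are answered by relational *d*-separation, that is, by *d*-separation in all admissible ground graphs.

Precisely, a *test* $\mathbf U\perp\mathbf V\mid\mathbf C$ consists of disjoint finite sets of observed relational variables with a common perspective. Any perspective, path lengths and set sizes are allowed. A *witness* is an admissible skeleton $\sigma$, a base item $b$, and ground variables
$$\alpha\in\mathbf U|_b\setminus\mathbf C|_b,\qquad \beta\in\mathbf V|_b\setminus\mathbf C|_b$$
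that are equal or *d*-connected given $\mathbf C|_b$. The test *holds* if it has no witness. By (F4), a witness remains a witness when trees are attached to $\sigma$. We use this definition directly, rather than its approximation by abstract ground graphs.

## 4 The Cost of Relational Causal Discovery with Latent Variables

In this section we define the discovery problems, give upper bounds, construct the hard models and derive the lower bounds. Proofs not given here are in Appendix A.

### 4.1 Discovery Problems

An algorithm is given the setting, $n$, $h$ and the observed attributes. It chooses tests adaptively, and we count only the tests.

**Definition 1 (Learning problem).** Return a model that answers every test as the true model does.

**Definition 2 (Edge problem).** Given observed attributes $X$ and $Y$, answer *yes* if the model contains $\varepsilon.X\to\varepsilon.Y$. Answer *no* if $p.X\perp p.Y\mid\mathbf C$ holds for some $p$ and $\mathbf C$. Otherwise either answer is allowed.

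The two cases are exclusive by (F3). The edge problem asks only that one true dependency be kept, or that one refutable dependency be removed. Any solution of the learning problem solves it without further tests.

### 4.2 Upper Bounds

Without latent attributes, the number of tests is linear in $N$ for fixed $n$. The proof adapts the sparsest permutation method of Raskutti and Uhler [2018].

**Proposition 1.** *In all three settings, models without latent attributes can be learned with at most $2^nN$ tests. If a causal order is given, $N/2$ tests suffice.*

With latent attributes, one can always fall back on elimination.

**Proposition 2.** *In all three settings, LRCMs can be learned with fewer than $2^N$ tests.*

*Proof.* Keep the list of models consistent with the answers so far. It starts with at most $2^N$ members. While two members disagree on some test, ask that test, which removes at least one of them. ∎

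This strategy is a finite decision tree for each input, and we make no claim about its running time.

### 4.3 The Hard Models

We now work in the ring or tree setting. The aim is to store a table of $\Omega(N)$ bits in the set that separates two variables. Their ancestors will pass through $\Theta(n)$ disjoint regions of the skeleton, and each region will store $\Theta(n|\Omega_t|)$ bits. The obstacle is that dependencies repeat at every item, so other tests might read the table one region at a time. We add latent variables that prevent this.

Fix $q\ge1$ and put $m=3q-1$. The observed attributes are $W_1,\dots,W_q$ and $X_1,Y_1,\dots,X_m,Y_m$. Let $f$ be the word $(12)^t$.

**Definition 3 (Cells and chains).** A *cell* is a pair $c=(u,k)$ of an $A$-item and a *level* $k\in\{1,\dots,m\}$. Its variables are $X_c=u.X_k$ and $Y_c=u.Y_k$. For $k\ge2$, its *predecessor* is $(v,k-1)$ if $u\in f|_v$. Each cell has at most one predecessor and one successor, so the cells split into *chains* ordered by level. The $q$ levels $1,4,\dots,m-1$ and their cells are *active*. A cell $(u,k)$ *covers* an $A$-item $v$ if it is active and $d(u,v)\le t$.

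A *table* $P$ assigns a bit $P(k,i,\omega)$ to each active level $k$, each $i\in\{1,\dots,q\}$ and each $\omega\in\Omega_t$. There are $2^{q^2|\Omega_t|}$ tables.

**Definition 4 (The models $\mathcal M_P$ and $\mathcal M_P^+$).** Let $Z$ range over the letters $X,Y$. The attributes named $G,D,K,J,H$ are latent. The model $\mathcal M_P$ has the following ground edges.

1. $X_c\to Y_c$ for every cell $c$ of level less than $m$.
2. $Y_{c'}\to Z_c$ whenever $c'$ is the predecessor of $c$.
3. For $c=(u,k)$ with $k\ge2$, the variable $u.G^Z_k$ is a parent of $Z_c$, and of $Z_{c'}$ if $c$ has a predecessor $c'$.
4. $v.D^Z\to Z_c$ whenever $c$ covers $v$.
5. Let $a$ be a color, $c=(u,k)$ an active cell, and $u\in\omega|_v$ with $\omega\in\Omega_t$. Then $v.K_a\to X_c$ if $\omega$ begins with $a$, and $v.K_a\to Y_c$ otherwise.
6. For each active level $j$, the variable $v.J_j$ is a parent of $v.X_j$ and of $v.Y_k$ for all active $k\ne j$.
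7. $v.H_i^Z\to v.W_i$ for all $v$ and $i$. Moreover, let $c=(u,k)$ be active and $v\in\omega|_u$ with $\omega\in\Omega_t$. Then
$$v.W_i\to Z_c\ \text{ if }P(k,i,\omega)=1,\qquad v.H_i^Z\to Z_c\ \text{ if }P(k,i,\omega)=0.$$

The model $\mathcal M_P^+$ also contains the dependency $\varepsilon.X_m\to\varepsilon.Y_m$.

All dependencies have at most $4t\le h$ hops. There are $7q-2$ observed and $9q-2+r$ latent attributes, so at most $16q-1$ in total. The latent attributes followed by $W_1,\dots,W_q,X_1,Y_1,\dots,X_m,Y_m$ form a causal order for every one of these models.

Only rule 7 depends on $P$. A bit 1 creates a common cause, which a separating set must contain. A bit 0 creates a collider, which it must omit. Rules 4 to 6 confound any two cells that come close to each other.

**Lemma 2.** *If distinct cells $c$ and $c'$ cover a common item, then each variable of $c$ shares a latent parent with each variable of $c'$.*

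### 4.4 Independence in the Hard Models

Fix any skeleton, and let $\alpha,\beta,C,Q$ be as in Section 3.2.

**Definition 5 (Clusters).** A cell is *present* if it, or a later cell of its chain, has a variable in $Q$. Form a graph whose vertices are the chains and the variables $v.W_i$. Join a chain to $v.W_i$ when one of its present cells covers $v$. The components of this graph are the *clusters*. A cell variable belongs to the cluster of its chain.

Clusters do not depend on $P$. The next lemma shows that they decide every separation, with one exception.

**Lemma 3.** *The following hold for every table $P$.*

*(a) If $\alpha$ and $\beta$ lie in different clusters, they are d-separated given $C$ in both $\mathcal M_P$ and $\mathcal M_P^+$.*

*(b) If they lie in the same cluster, they are d-connected given $C$ in $\mathcal M_P^+$.*

*(c) Suppose they lie in the same cluster and are d-separated given $C$ in $\mathcal M_P$. Then $\{\alpha,\beta\}=\{X_c,Y_c\}$ for a cell $c$ of level $m$. Moreover, for every active cell $(u,k)$ in the chain of $c$, every $i$, every $\omega\in\Omega_t$ and every $v\in\omega|_u$,*
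$$P(k,i,\omega)=1\iff v.W_i\in C.$$

By (a) and (b), all the models $\mathcal M_P^+$ answer every test in the same way. Let $\mathcal M^*$ be one of them. It is a *yes* instance of the edge problem for $X_m$ and $Y_m$. The next two lemmas pass from ground graphs to relational tests.

**Lemma 4.** *Every $\mathcal M_P$ is a* no *instance of the edge problem for $X_m$ and $Y_m$.*

**Lemma 5.** *For each test, at most one $\mathcal M_P$ answers differently from $\mathcal M^*$.*

### 4.5 The Lower Bound

We use a standard counting argument. A randomized algorithm must be correct with probability at least $2/3$ on every model.

**Lemma 6.** *Let $\mathcal M^*$ be a* yes *instance and $\mathcal F$ a finite family of* no *instances. Suppose that each test is answered differently from $\mathcal M^*$ by at most $\kappa$ members of $\mathcal F$. Then every randomized algorithm for the edge problem needs at least $|\mathcal F|/(3\kappa)$ tests in the worst case.*

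*Proof.* Suppose the algorithm makes at most $s$ tests. Run it with the same random bits on $\mathcal M^*$ and on a uniformly random member of $\mathcal F$. The runs coincide unless a test of the first run distinguishes the two models. This has probability at most $s\kappa/|\mathcal F|$. The probabilities of answering *yes* must differ by at least $1/3$. ∎

**Theorem 1.** *In the ring and tree settings, let $n\ge15$, $h\ge4$ and $q=\lfloor(n+1)/16\rfloor$. Every algorithm for the edge problem needs at least*
$$\tfrac13\,2^{\,q^2|\Omega_t|}$$
*tests in the worst case, even if it is randomized and is given a causal order. Hence the optimal number of tests, for both the edge problem and the learning problem, is $2^{\Theta(N)}$. This is $2^{\Theta(n^2h)}$ in the ring setting and $2^{\Theta(n^22^{h/2})}$ in the tree setting.*

*Proof.* Pad the models of Definition 4 to $n$ attributes with isolated latent attributes. By Lemmas 4 and 5, Lemma 6 applies with $\kappa=1$. We have $q^2|\Omega_t|=\Theta(N)$, and Proposition 2 gives the upper bound. ∎

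In the ring setting, the relational variables within $2h$ hops admit only $2^{O(nh)}$ different tests. For large $n$, this is fewer than Theorem 1 requires. No choice of orientation rules can therefore make an algorithm with RelFCI's test set complete for this oracle.

The construction also applies to time series. A *stationary graph* with $n$ components and maximum lag $\tau$ is a shift-invariant DAG on $\{1,\dots,n\}\times\mathbb Z$ whose edges have lags between $0$ and $\tau$. Some components may be latent. A test is now any *d*-separation query about finite sets of observed vertices.

**Corollary 1.** *For $n\ge15$ and $\tau\ge2$, the optimal number of tests for learning a stationary graph up to Markov equivalence over its observed vertices is $2^{\Theta(n^2\tau)}$.*

### 4.6 A Single Latent Attribute

Theorem 1 uses $\Theta(n)$ latent attributes and ONE–ONE relationships. The running example of Negro et al. [2025] has one latent attribute and a MANY–MANY relationship. The exponential dependence on the number of words already appears in that regime.

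**Theorem 2.** *In the social and tree settings, let $n\ge5$ and $h\ge4$. On models with one latent attribute, every algorithm for the edge problem needs at least*
$$\tfrac16\,2^{\,(n-4)|\Omega_{t-1}|}$$
*tests in the worst case, even if it is randomized and is given a causal order. In the social setting the exponent equals $(n-4)\lfloor h/4\rfloor$.*

Thus on the social schema, RelFCI's budget of $2^{O(nh)}$ different tests cannot be reduced beyond the constant in the exponent. With five attributes, $O(h)$ tests suffice when all are observed, and $2^{\Theta(h)}$ are needed when one is latent.

## 5 Conclusion

We determined the number of independence tests needed for relational causal discovery with latent confounders in the ring and tree settings, up to a constant factor in the exponent. Latent confounding alone, or relational structure alone, costs $2^{O(n)}$ tests at a fixed hop threshold. Together they cost $2^{\Theta(n^2)}$, and knowing the causal order does not help. Faster methods must therefore rely on further assumptions, such as sparsity, or on other information.

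Three questions remain open. In the social setting our bounds leave a gap between $2^{\Omega(nh)}$ and $2^{O(n^2h)}$. We do not know whether the quadratic exponent can be reached with a bounded number of latent attributes. Our bounds also do not cover a learner that may choose a different skeleton for each test.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

For an attribute $Y$ and a set $S$ of other attributes, let $\mathbf V_S=\{\omega.X:X\in S,\ \omega\in\Omega_t\}$. Let $\mathrm{Pa}(Y,S)$ contain those $V\in\mathbf V_S$ for which the test $\varepsilon.Y\perp V\mid\mathbf V_S\setminus\{V\}$ fails. For an order $\pi$ of the attributes, let $\mathcal M_\pi$ give each $Y$ the parents $\mathrm{Pa}(Y,S)$, where $S$ is the set of attributes before $Y$.

By (F1) and (F3), every dependency of the true model $\mathcal M$ occurs in $\mathcal M_\pi$, possibly reversed. Suppose $\pi$ is a causal order of $\mathcal M$ and $V$ is not a parent of $Y$. Then $\mathbf V_S\setminus\{V\}$ grounds to a set containing all parents of $b.Y$, and $\mathbf V_S$ grounds only to non-descendants. The test holds by the local Markov property. Thus $\mathcal M_\pi=\mathcal M$, and $N/2$ tests suffice when a causal order is given.

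Otherwise, compute $\mathrm{Pa}(Y,S)$ for all pairs $(Y,S)$. For each pair also ask
$$\varepsilon.Y\perp\mathbf R\mid \mathrm{Pa}(Y,S),$$
where $\mathbf R$ contains all $\omega.X$ with $X\in S\cup\{Y\}$ and $\omega\in\Omega_{2t}$, except $\varepsilon.Y$ and the members of $\mathrm{Pa}(Y,S)$. The total is $2^{n-2}N+n2^{n-1}\le2^nN$ tests.

Call $\pi$ *valid* if this last test holds for each of its $n$ pairs. Causal orders of $\mathcal M$ are valid. Return $\mathcal M_\pi$ for a valid $\pi$ with the fewest dependencies. It has exactly the dependencies of $\mathcal M$, up to reversal. By (F1), the two ground graphs have the same adjacencies on every admissible skeleton.

Consider an unshielded triple with endpoints $v.X$ and $u.Y$, where $X$ is not after $Y$ in $\pi$. By (F2), $v\in\omega|_u$ for some $\omega\in\Omega_{2t}$. The endpoints are distinct and nonadjacent, so $\omega.X\in\mathbf R$. The parents of $u.Y$ in $\mathcal M_\pi$ therefore separate the endpoints in $\mathcal M$, by validity. They also separate them in $\mathcal M_\pi$, by the local Markov property.

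In either graph, the triple is a collider exactly when its middle vertex lies outside this set. DAGs with the same adjacencies and unshielded colliders have the same *d*-separations [Verma and Pearl, 1990]. Hence the two models agree on all tests. ∎

### A.2 Proof of Lemma 2

Rule 4 handles two variables with the same letter. By symmetry, it remains to treat $X_c$ and $Y_{c'}$. Write $c=(u,k)$ and $c'=(u',k')$. If $u=u'$, then $k\ne k'$, and $u.J_k$ is a common parent.

Otherwise $1\le d(u,u')\le2t$. On a shortest path from $u$ to $u'$, let $v$ be the $A$-item at $\min\{t,d(u,u')\}$ steps from $u$. The subpaths from $v$ to $u$ and to $u'$ spell words $\omega,\omega'\in\Omega_t$. The word $\omega$ is nonempty; let $a$ be its first color. The word $\omega'$ is empty or leaves $v$ by another edge, so it does not begin with $a$. By rule 5, $v.K_a$ is a parent of both $X_c$ and $Y_{c'}$. ∎

### A.3 Proof of Lemma 3

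We apply Lemma 1 in either model. Edges leaving a cell variable end in the same cell or its successor. By rules 1 and 2, both variables of a cell are ancestors of both variables of every later cell in its chain. So a cell has a variable in $T$ exactly when it is present. If its successor is also present, both of its variables lie in $T$.

**Part (a).** Rules 1 to 3 create edges and links only within a chain. An edge from $v.W_i$ to a member of $T$ ends in a present cell that covers $v$, so it stays in a cluster.

Now consider a latent variable at $v$ from rules 4 to 7. Its children in $T$ are variables of present cells that cover $v$, and at most one variable $v.W_i$. These lie in one cluster. Thus no edge or link within $T$ joins two clusters, and neither does any edge of the augmented graph.

**Part (b).** Let $\gamma$ be a chain with a present cell, and let $c_\gamma$ be its last present cell. Put $Z=Y$ if $Y_{c_\gamma}\in T$, and $Z=X$ otherwise. Define the *strand*
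$$S_\gamma=\{Z_c: c\text{ is a present cell of }\gamma\}\subseteq T.$$
By rule 3, the strand is connected by links.

By rules 1 and 2, every other variable of $\gamma$ in $T$ is a parent of a member of $S_\gamma$, with one exception. In $\mathcal M_P$, if $c_\gamma$ has level $m$ and both of its variables lie in $T$, then $X_{c_\gamma}$ is not such a parent. We call this variable *exceptional*.

If $v.W_i\in T$ and a present cell $c$ of $\gamma$ covers $v$, then by (F2) and rule 7, $v.W_i$ is a parent of $Z_c$ or is linked to $Z_c$.

Suppose $\alpha$ and $\beta$ lie in one cluster. Since they are distinct, the cluster contains a chain with a present cell. Two chains joined to the same $v.W_i$ have present cells that cover $v$, so their strands are linked by Lemma 2. Hence all strands of the cluster lie in one district $\Delta$. By the preceding two paragraphs,
$$\overline\Delta\text{ contains every non-exceptional variable of }T\text{ in the cluster.}\tag{1}$$
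The model $\mathcal M_P^+$ has no exceptional variables, so there $\alpha$ and $\beta$ are adjacent in the augmented graph.

**Part (c).** Suppose $\alpha$ and $\beta$ are separated in $\mathcal M_P$. Then one of them, say $\alpha$, lies outside $\overline\Delta$. By (1), $\alpha=X_c$ is the exceptional variable of a chain $\gamma$, and $c$ has level $m$. All variables of $\gamma$ lie in $T$. Its $Y$-variables lie in $\Delta$. By rule 3, its $X$-variables lie in one district $\Delta'$, and $\Delta'\ne\Delta$.

If the cluster contained another chain, some cell of $\gamma$ would cover a common item with a present cell of another chain. Lemma 2 would link an $X$-variable of $\gamma$ to the strand of that chain, giving $\Delta'=\Delta$. So $\gamma$ is the only chain in the cluster.

By rules 2 and 7, $\overline{\Delta'}$ contains every variable of $T$ in the cluster except $Y_c$. Since $\beta$ is not adjacent to $\alpha$, we get $\beta=Y_c$. Every other variable of $T$ in the cluster lies in $\overline\Delta\cap\overline{\Delta'}$. It is thus adjacent to both $\alpha$ and $\beta$, and must belong to $C$.

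Finally, take $(u,k)$, $i$, $\omega$ and $v$ as in the statement. If $P(k,i,\omega)=1$, then $v.W_i$ lies in $T$ and in the cluster, so it lies in $C$. If $P(k,i,\omega)=0$ and $v.W_i\in C$, then $v.W_i$ is linked to both $u.X_k\in\Delta'$ and $u.Y_k\in\Delta$. This contradicts $\Delta'\ne\Delta$. ∎

### A.4 Proof of Lemma 4

Let $f^k$ be $f$ repeated $k$ times. Let $f^k\cdot\omega$ be the word obtained from the concatenation by repeatedly cancelling pairs of equal adjacent colors. Put
$$\mathbf C_P=\{f^k.X_k,\ f^k.Y_k:1\le k<m\}\ \cup\ \{(f^k\cdot\omega).W_i:P(k,i,\omega)=1\}.$$
We show that $f^m.X_m\perp f^m.Y_m\mid\mathbf C_P$ holds in $\mathcal M_P$.

Fix an admissible skeleton and a base item $b$. If $f^m|_b$ is empty, there is no witness at $b$. This case includes all short cycles in the ring setting. Otherwise write $f^k|_b=\{u_k\}$. The cells $c_k=(u_k,k)$ for $1\le k\le m$ form a chain.

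In the tree setting, (F4) lets us assume that the component of $b$ is a large ball around $b$ in the 3-regular tree. In the ring setting, the path spelled by $f^m$ repeats no item, and any word of $\Omega_t$ followed from $u_k$ with $1\le k<m$ stays on this path. Active levels differ by at least 3. So in both settings:

$(\ast)$ As $k$ ranges over the active levels and $\omega$ over $\Omega_t$, the sets $\omega|_{u_k}$ are distinct singletons, and $\omega|_{u_k}=(f^k\cdot\omega)|_b$.

Let $\alpha=X_{c_m}$, $\beta=Y_{c_m}$ and $C=\mathbf C_P|_b$. By $(\ast)$, $C$ consists of the variables of $c_1,\dots,c_{m-1}$ and their parents of the form $v.W_i$. Hence $T=C\cup\{\alpha,\beta\}$.

Also by $(\ast)$, each item is covered by at most one $c_k$, and through only one word. So each latent variable from rules 4 to 6 has at most one child in $T$. The same holds for $v.H_i^Z$: if it is a parent of $Z_{c_k}$, then the corresponding bit is 0, and $v.W_i\notin T$.

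All links therefore come from rule 3, so $\alpha$ and $\beta$ lie in different districts. Neither has a child, so they are nonadjacent in the augmented graph. All its other vertices lie in $C$, and Lemma 1 gives the separation. ∎

### A.5 Proof of Lemma 5

By Lemma 3(a) and (b), a test that holds in $\mathcal M^*$ holds in every $\mathcal M_P$. So let $\mathbf U\perp\mathbf V\mid\mathbf C$ have a witness $(\sigma,b,\alpha,\beta)$ in $\mathcal M^*$, and suppose it holds in at least one $\mathcal M_P$.

Then $\alpha\neq\beta$, and Lemma 3 gives $\{\alpha,\beta\}=\{z.X_m,z.Y_m\}$ for some item $z$. After exchanging $\mathbf U$ and $\mathbf V$ if necessary, there are paths $p,p'$ with
$$p.X_m\in\mathbf U,\qquad p'.Y_m\in\mathbf V,\qquad p|_b=p'|_b=\{z\}.$$

Call a witness of this form *full* if the chain of $(z,m)$ has $m$ cells, and $\omega|_u\ne\emptyset$ for all its cells $(u,k)$ and all $\omega\in\Omega_t$. Fix a full witness. For any $P$ in whose model the test holds, Lemma 3(c) reads every bit of $P$ from $\mathbf C|_b$. It therefore suffices to find a full witness.

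Let $\sigma_0$ be a large ball in the properly colored $r$-regular tree, centered at an item $b_0$ of the test's perspective. By (F3), the variables reached by $p.X_m$ and $p'.Y_m$ in $\sigma_0$ lie outside $\mathbf C|_{b_0}$.

If $p=p'$, these two variables are adjacent in $\mathcal M^*$, and they give a full witness in $\sigma_0$.

If $p\ne p'$, then $\sigma$ has a cycle by (F3), so we are in the ring setting. The component of $b$ is a cycle, and $p$ and $p'$ traverse its two arcs from $b$ to $z$. Let $\ell$ be the length of the cycle in steps.

- If $\ell>t$, every word of $\Omega_t$, including $f^{-1}$, has a nonempty terminal set from every $A$-item of the cycle. The original witness is full.
- If $\ell\le t$, then in the path $\sigma_0$ the paths $p$ and $p'$ run in opposite directions. They end at distinct items $z_1,z_2$ with $d(z_1,z_2)=\ell$. The predecessors of $(z_1,m)$ and $(z_2,m)$ are active and also $\ell$ steps apart, so they cover a common item. Thus $z_1.X_m$ and $z_2.Y_m$ lie in one cluster but in different cells. By Lemma 3(c), they are *d*-connected given $\mathbf C|_{b_0}$ in every $\mathcal M_P$, contrary to our assumption. ∎

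### A.6 Proof of Corollary 1

Take $t=\lfloor\tau/2\rfloor$ and $q=\lfloor(n+1)/16\rfloor$, and ground the ring models on the two-way infinite path. Number its $A$-items by $\mathbb Z$ so that $f$ adds $t$. Give the cell variables at item $z$ the time $z$, and give all other variables at $z$ the time $z-t$. Every edge then has a lag between $0$ and $2t$, so we obtain stationary graphs.

Finite sets have finitely many ancestors, so Lemma 3 and the proof of Lemma 4 apply. Thus no $\mathcal M_P$ is equivalent to $\mathcal M^*$, and a query that holds in $\mathcal M^*$ holds in every $\mathcal M_P$. All chains have $m$ cells and all terminal sets are nonempty. By Lemma 3(c), a query that fails in $\mathcal M^*$ holds in at most one $\mathcal M_P$.

The argument of Lemma 6 gives the lower bound $\frac13 2^{q^2(2t+1)}$. There are at most $2^{n^2(\tau+1)}$ stationary graphs, so elimination gives the upper bound. ∎

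### A.7 Proof of Theorem 2

**Construction.** The attributes are a latent $L$, the observed *covariates* $X,W_0,\dots,W_{n-4}$, and an observed $Y$, in this causal order. A table $P$ now assigns a bit $P(i,\omega)$ to each $i\in\{1,\dots,n-4\}$ and $\omega\in\Omega_{t-1}$. The model $\mathcal M_P$ has the following edges.

- (i) $u.L$ is a parent of $u.Y$ and of all covariates at items $v$ with $d(u,v)=t$.
- (ii) $v.W_0\to u.Y$ whenever $d(u,v)<t$.
- (iii) For $i\ge1$, $\omega\in\Omega_{t-1}$ and $v\in\omega|_u$, there is an edge $v.W_i\to u.Y$ if $P(i,\omega)=1$, and an edge $u.L\to v.W_i$ otherwise.

In both settings, a word with $j$ steps reaches only items at distance exactly $j$. So these rules define dependencies of at most $h$ hops. The model $\mathcal M^*$ has (i), (ii), both alternatives of (iii), and $\varepsilon.X\to\varepsilon.Y$. It is a *yes* instance.

**Each $\mathcal M_P$ is a *no* instance.** Test $\varepsilon.X$ against $\varepsilon.Y$ given the observed parents of $\varepsilon.Y$. At any base item $b$, the set $T$ consists of $b.X$, $b.Y$ and the observed parents of $b.Y$. In both settings, distinct words from $b$ have disjoint terminal sets. So $b.Y$ is the only child of $b.L$ in $T$, and $\{b.Y\}$ is a district. Since $b.Y$ has no children, its only neighbors in the augmented graph are its observed parents. The test holds by Lemma 1.

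**Each test distinguishes at most two $\mathcal M_P$ from $\mathcal M^*$.** The ground graphs of $\mathcal M_P$ are subgraphs of those of $\mathcal M^*$. So we need only consider a test with a witness $(\sigma,b,\alpha,\beta)$ in $\mathcal M^*$. If $\alpha=\beta$, the test fails in all models, so assume $\alpha\ne\beta$.

Enlarge $\sigma$ using (F4). In the social setting, attach a complete ternary tree to every entity. In the tree setting, extend the component of $b$ to a ball of the 3-regular tree. Choose the depth to exceed the longest path of the test by more than $3t$ steps.

Let $C=\mathbf C|_b$ in the enlarged skeleton, and $Q=\{\alpha,\beta\}\cup C$. Let $I$ contain the items that carry a covariate in $Q$, and all $A$-items at distance less than $t$ from an item $u$ with $u.Y\in Q$. By (ii), in every one of our models, $I$ is exactly the set of items that carry a covariate in $T$.

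Join two items of $I$ when their distance is at most $2t$. Assign each variable of $T$ to the component of its item. In $\mathcal M^*$, edges and links span at most $2t$ steps. Hence $\alpha$ and $\beta$ lie in the same component.

Let $v,v'\in I$ satisfy $d(v,v')\le2t$, allowing $v=v'$. The midpoint of a shortest path between them is an entity, $d(v,v')$ edges from each. It has a tree branch that contains neither $v$ nor $v'$. Following this branch for $2t-d(v,v')$ edges gives an $A$-item exactly $t$ steps from both. By (i), its latent variable is a parent of all covariates at $v$ and $v'$. So in each $\mathcal M_P$, the covariates of $T$ in the component of $\alpha$ and $\beta$ lie in one district $\Delta$.

Suppose the test holds in $\mathcal M_P$. If each of $\alpha$ and $\beta$ lay in $\Delta$ or had a parent in $\Delta\setminus C$, the augmented graph would connect them while avoiding $C$. So one of them is a variable $u.Y\notin\Delta$ whose observed parents all lie in $C$.

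For each $\omega\in\Omega_{t-1}$, the enlarged skeleton contains some $v\in\omega|_u$. If $P(i,\omega)=1$, then $v.W_i$ is a parent of $u.Y$ and lies in $C$. If $P(i,\omega)=0$, then $v.W_i\notin C$, since otherwise $u.L$ would link $u.Y$ to $\Delta$. Thus $C$ and the choice of $u.Y\in\{\alpha,\beta\}$ determine $P$.

Lemma 6 with $\kappa=2$ completes the proof. ∎
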